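# Globally convergent decentralized control of multi-producer district heating with pipe heat losses and flow limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized control is known to regulate the temperatures and storage volumes of a multi-producer district heating system if the network is lossless, the inputs are unconstrained, the supply side starts hot and the tank outflows stay non-negative. The network temperatures are then only known to be bounded. We propose a decentralized scheme that keeps all flows positive, respects limits on the consumer flows and tolerates linear pipe heat losses of any size. For constant positive demands, the entire state converges to a unique equilibrium from every initial state whose supply side is warmer than the ground. All set-points are met there if the flow limits are absent or satisfy an explicit condition. With sufficiently slow and separated constant gains, the equilibrium is globally asymptotically stable and time-varying demands are tracked. The results hold for the lumped thermal model on meshed networks with fixed acyclic flow directions, controlled mixing junctions and unconstrained producer powers.

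## I. Introduction

A district heating system carries hot water from producers to consumers through a supply layer and brings it back through a return layer. Recent systems have several producers, storage tanks and meshed pipework. Their consumers regulate return temperatures by adjusting flows. These flows determine how the water of different producers is mixed and how much it cools on the way, so every local loop also closes through the network.

For a single producer, temperature control with stability guarantees is developed in [3], with storage, and in [4], with transport delays. For several producers, passivity of the lossless thermal dynamics is shown in [2], and pressures and flows are stabilized in [5]. Decentralized anti-windup PI control is proved globally stabilizing in [6], whose heating application assumes a constant temperature drop across each substation. More recent guarantees concern temperature models with fixed flows, either lumped [7] or with delays [8].

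The closest result is the main theorem of Machado, Ferguson, Cucuzzella and Scherpen [1]. Their decentralized scheme drives the producer, hot-layer and consumer temperatures and the stored volumes to their set-points, and it keeps the network temperatures bounded. The theorem requires a lossless network, constant demands and unconstrained inputs. The supply layer must start hotter than every consumer set-point, and producers and tanks must start in a band around their set-points. Non-negativity of the tank outflows along the solution is assumed. Input saturation and time-varying demand are left open there.

### A. Contributions

Section II adds heat losses and consumer flow limits to the model of [1]. In Section III, each junction at which streams merge regulates the *shares of heat* that it receives from them. We show that the closed-loop equilibrium then minimizes a strictly convex function of the flows, whatever the losses and the producer set-points. Under Assumption 1 (acyclic flow directions, mirrored return flows, positive demands and compatible set-points), and for a supply side that starts warmer than the ground, we prove two results.

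- **Theorem 1.** For constant demands, self-tuning integrators drive the whole state to the unique equilibrium. They use no volumes, loss coefficients or demands. Their only topological information is one number each, which increases in the direction of the flow.
- **Theorem 2.** Constant gains that are sufficiently slow and separated give global asymptotic stability. For demands varying in a given positive range, the tracking error is eventually bounded by a multiple of their rate of change.

Without losses and limits, Theorem 1 gives all four conclusions of the theorem in [1], for a different controller. It needs neither the hot start nor the assumption on the tank outflows, and it replaces boundedness by convergence. Section IV shows that this last improvement is false for the controller of [1].

Several tools are borrowed. The entropy term of our convex function comes from logit traffic assignment [9], and the reading of local flow controllers as a descent method comes from congestion control [10]. We also use projection dynamics [11], low-gain integral control [12] with adaptively decreasing gains [13], [14], and a Krasovskii-type storage function [15]. To our knowledge, the heat-share identity of Proposition 3, the ordered adaptation exponents and the resulting theorems are new.

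### B. Notation

We write $z^+=\max\{z,0\}$ for the positive part of a temperature difference and $|\cdot|$ for the Euclidean norm. A bar marks an equilibrium value and a star marks a set-point. The letters $b,C,\alpha$ denote positive constants that may change from line to line.

## II. System model

### A. Setup and modeling assumptions

We use the thermal model of [1], [2], with unit density and specific heat. The flows are inputs, subject to mass balance. The ground has a constant, uniform temperature, **which is the zero of the temperature scale**. If there are no losses, the model is invariant under shifts of this scale and the zero may be placed anywhere, for instance at absolute zero.

The set $\mathcal P$ indexes the producers and their tanks, and $\mathcal C$ indexes the consumers. The set $\mathcal S$ indexes the *cells* of the supply layer, that is, its pipes and junctions. A long pipe may be split into any number of cells. A *link* $(k,j)$ carries the flow $q_{kj}$ from a tank or cell $k$ into a cell $j$. Tank $k$ has a single link, to the cell $\nu(k)$. Consumer $i$ draws the flow $q_i$ from the cell $\nu(i)$ and extracts an unknown power $P_i$. Mass balance reads

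$$Q_k:=\sum_j q_{kj}+\sum_{i\in\mathcal C:\,\nu(i)=k}q_i\quad(k\in\mathcal P\cup\mathcal S),\qquad \sum_k q_{kj}=Q_j\quad(j\in\mathcal S).\tag{1}$$

The flow $q_i$ must lie between limits $0\le q_i^-<q_i^+\le\infty$. The set-points are $T^\star_{\mathrm p,k}$ for the producers, $T^\star_{\mathrm c,i}$ for the consumers and $V_k^\star$ for the hot volumes. The smallest and largest $T^\star_{\mathrm p,k}$ are denoted by $T^\star_{\min}$ and $T^\star_{\max}$, and $V_k^{\rm tot}$ is the capacity of tank $k$.

**Assumption 1.** (i) The links form an acyclic directed graph, and every tank and cell lies on a directed path from a tank to a consumer. (ii) The return layer carries the supply flows in the opposite direction. (iii) $P_i>0$, $\;0<T^\star_{\mathrm c,i}<T^\star_{\min}$ and $0<V_k^\star<V_k^{\rm tot}$.

Item (i) is a choice of flow directions and does not exclude meshes. One may orient the pipes along any pressure-driven flow in which all tanks and consumers are active, and close the pipes that this flow leaves idle.

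### B. Dynamics of producers, tanks and consumers

Let $T_k$ be the temperature of the hot layer of tank $k$. The subscripts p, sh, sc, c and r refer to producers, hot layers, cold layers, consumers and return cells. With $V_{\mathrm{sh},k}+V_{\mathrm{sc},k}=V_k^{\rm tot}$,

$$\begin{aligned}
V_{\mathrm p,k}\dot T_{\mathrm p,k}&=q_{\mathrm p,k}(T_{\mathrm{sc},k}-T_{\mathrm p,k})+P_{\mathrm p,k},&
V_{\mathrm{sh},k}\dot T_k&=q_{\mathrm p,k}(T_{\mathrm p,k}-T_k),\\
V_{\mathrm{sc},k}\dot T_{\mathrm{sc},k}&=Q_k(T_{\mathrm r,\nu(k)}-T_{\mathrm{sc},k}),&
\dot V_{\mathrm{sh},k}&=q_{\mathrm p,k}-Q_k,
\end{aligned}\tag{2}$$

$$V_{\mathrm c,i}\dot T_{\mathrm c,i}=q_i(T_{\nu(i)}-T_{\mathrm c,i})-P_i.\tag{3}$$

### C. Dynamics of the distribution network

Each supply cell $j$ and its return counterpart obey

$$\begin{aligned}
V_j\dot T_j&=\sum_k q_{kj}T_k-(Q_j+\lambda_j)T_j,\\
V_{\mathrm r,j}\dot T_{\mathrm r,j}&=\sum_l q_{jl}T_{\mathrm r,l}+\sum_{i\in\mathcal C:\,\nu(i)=j}q_iT_{\mathrm c,i}-(Q_j+\lambda_{\mathrm r,j})T_{\mathrm r,j}.
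\end{aligned}\tag{4}$$

The volumes are positive. The loss coefficients $\lambda_j,\lambda_{\mathrm r,j}\ge0$ are arbitrary, and they vanish in [1].

**Remark 1.** Form a vector $y$ by listing the $T_j$ in an order compatible with the links, then the $T_{\mathrm c,i}$, then the $T_{\mathrm r,j}$ in reverse order, and finally the $T_{\mathrm{sc},k}$. With $q=((q_{kj}),(q_i))$, each entry obeys

$$V_n\dot y_n=-a_n(q)y_n+\sum_{m<n}a_{nm}(q)y_m+\sum_{k\in\mathcal P}b_{nk}(q)T_k-\pi_n.\tag{5}$$

The coefficients are affine in $q$, and $a_n(q)$ is at least the flow through the element. The term $\pi_n$ is the demand for a consumer and zero otherwise. Only the cold layers have a time-varying $V_n$.

## III. Control design and stability analysis

Assumption 1 holds throughout, and all gains are positive.

### A. Control of producers and storage tanks

We keep the power law of [1] and make the producer flow proportional to the tank outflow. For $\beta_k\in(0,1)$, let

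$$\begin{aligned}
P_{\mathrm p,k}&=q_{\mathrm p,k}(T_{\mathrm p,k}-T_{\mathrm{sc},k})-\kappa_{\mathrm p,k}(T_{\mathrm p,k}-T^\star_{\mathrm p,k}),\\
q_{\mathrm p,k}&=Q_k\big[1-\beta_k\tanh\big(\kappa_k(V_{\mathrm{sh},k}-V_k^\star)\big)\big].
\end{aligned}\tag{6}$$

**Proposition 1.** Let $0<V_{\mathrm{sh},k}(0)<V_k^{\rm tot}$. **(I)** While $Q_k>0$, the variables $T_{\mathrm p,k}$ and $V_{\mathrm{sh},k}$ move monotonically towards their set-points, and $T_k$ stays between the least and the greatest of $T_k(0)$, $T_{\mathrm p,k}(0)$ and $T^\star_{\mathrm p,k}$. **(II)** If $Q_k$ remains in a compact subset of $(0,\infty)$, then

$$|T_{\mathrm p,k}-T^\star_{\mathrm p,k}|+|T_k-T^\star_{\mathrm p,k}|+|\dot T_k|+|V_{\mathrm{sh},k}-V_k^\star|+|\dot V_{\mathrm{sh},k}|\le Ce^{-\alpha t},\tag{7}$$

uniformly on compact sets of initial values.

*Proof.* In closed loop,
$$V_{\mathrm p,k}\dot T_{\mathrm p,k}=-\kappa_{\mathrm p,k}(T_{\mathrm p,k}-T^\star_{\mathrm p,k}),\qquad \dot V_{\mathrm{sh},k}=-\beta_kQ_k\tanh\big(\kappa_k(V_{\mathrm{sh},k}-V_k^\star)\big),$$
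and $T_k$ follows $T_{\mathrm p,k}$ at the positive rate $q_{\mathrm p,k}/V_{\mathrm{sh},k}$. This gives (I). In case (II), that rate is bounded above and away from zero. So is $Q_k\tanh(\kappa_kz)/z$ for $0<|z|\le V_k^{\rm tot}$, and (7) follows. ∎

### B. Control of consumers and mixing junctions

Let $\mathrm{sat}_i$ be the projection onto the interval between $q_i^-$ and $q_i^+$. Consumer $i$ uses the saturating integrator

$$\tau_i\dot q_i=f_i:=\mathrm{sat}_i(q_i+\kappa_ie_i)-q_i,\qquad e_i:=T^\star_{\mathrm c,i}-T_{\mathrm c,i}.\tag{8}$$

For each cell $j$, define the flow shares, the inlet temperature and the heat shares by

$$w_{kj}=\frac{q_{kj}}{Q_j},\qquad T_j^{\rm in}=\sum_kw_{kj}T_k,\qquad s_{kj}=\frac{w_{kj}T_k}{T_j^{\rm in}}.$$

Let $\mathcal M$ be the set of cells with at least two incoming links. Each $j\in\mathcal M$ is given set-points $s^\star_{kj}>0$ with $\sum_ks^\star_{kj}=1$. It acts as a mixing valve with the law

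$$\tau_j\dot w_{kj}=s^\star_{kj}-s_{kj}.\tag{9}$$

This law preserves $\sum_kw_{kj}=1$. At all other cells, $w_{kj}=s_{kj}=s^\star_{kj}=1$.

We write (8) and (9) together as $\tau_a\dot x_a=f_a$ for $a\in\mathcal C\cup\mathcal M$, where $x_i=q_i$ and $x_j=(w_{kj})_k$. For $j\in\mathcal M$, we write $j\prec a$ if $a\ne j$ and water leaving $j$ can reach $a$ within the supply layer. Solving (1) backwards from the consumers shows that $q$ is a polynomial function of $x$, and that $Q_j$ depends only on those $x_a$ with $j\prec a$.

The time constants $\tau_a$ are either fixed or tuned locally by

$$\tau_a=\tau_a^0Y_a^{p_a},\qquad \dot Y_a=\gamma_a|\dot x_a|^2,\qquad Y_a(0)=1.\tag{10}$$

Here $\dot x_a=f_a/\tau_a$ is computed by the controller itself. The exponents are positive and satisfy

$$p_j<p_a\quad\text{whenever }j\prec a.\tag{11}$$

For instance, all consumers may use $p_i=1$, and the junctions any numbers in $(0,1)$ that increase downstream.

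**Remark 2.** A consumer measures only its return temperature. A mixing junction measures its inlet temperatures, relative to the ground. In a connected network, the junctions have as many degrees of freedom as there are chords, plus $|\mathcal P|-1$. This is the number of free network and tank flows in [1], where they may be held constant. Thus we use the same flow inputs, but control them by feedback at the points where streams merge.

Let $X$ collect the plant state and $x$. We call $X$ **admissible** if the following hold:

- all $T_{\mathrm p,k}$, $T_k$, $T_j$, $q_i$ and $w_{kj}$ are positive, and $\sum_kw_{kj}=1$;
- each $q_i$ lies within its limits, and $0<V_{\mathrm{sh},k}<V_k^{\rm tot}$.

The other temperatures are unrestricted. The closed loop is locally Lipschitz around every admissible state.

Set $R_i=\kappa_ie_if_i$ for $i\in\mathcal C$ and $R_j=|f_j|^2$ for $j\in\mathcal M$. For any $q_i'$ within the limits, the projection inequality $(\kappa_ie_i-f_i)(q_i'-q_i-f_i)\le0$ gives

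$$\kappa_ie_i(q_i'-q_i)\le R_i+f_i(q_i'-q_i)-f_i^2.\tag{12}$$

Taking $q_i'=q_i$, we obtain $R_a\ge|f_a|^2$ for every $a$.

### C. Boundedness of the closed loop

We first show that no flow vanishes or grows without bound, and that no supply cell cools to the ground temperature.

**Proposition 2.** Let the demands be $C^1$ functions of time with values in $[P^-,P^+]\subset(0,\infty)$. Let the $\tau_a$ be constant or given by (10), with $\tau_a(0)\ge\underline\tau>0$.

**(I)** For each compact set $\mathcal X$ of admissible states, there is a compact set $\mathcal K$ of admissible states such that every solution starting in $\mathcal X$ exists for all $t\ge0$ and remains in $\mathcal K$.

**(II)** There is a compact set $\mathcal K_\infty$ of admissible states such that, for constant $\tau_a$, every solution with an admissible initial state eventually remains in $\mathcal K_\infty$.

These sets depend on the demands and on the $\tau_a$ only through $P^\pm$ and $\underline\tau$.

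*Proof.* For (I), we work on the maximal interval on which the strict inequalities in the definition of admissibility hold. The flow limits are respected because $q_i^--q_i\le f_i\le q_i^+-q_i$. Let $\Theta$ bound $T^\star_{\max}$ and the initial producer, hot-layer, supply and consumer temperatures. By Proposition 1 and induction along the links, these temperatures remain at most $\Theta$.

*Step 1: the consumer flows are bounded away from zero.* Let $q_i^{\rm lo}=\min\{P^-/(2\Theta),\,q_i^+/2\}$, and consider an interval on which $q_i\le q_i^{\rm lo}$. On it, (3) gives
$$V_{\mathrm c,i}\dot T_{\mathrm c,i}\le-P^-/2\quad\text{whenever }T_{\mathrm c,i}\ge0.$$
After a time of at most $t_i=2V_{\mathrm c,i}\Theta/P^-$, we therefore have $T_{\mathrm c,i}\le0$ for the rest of the interval. Then $e_i>0$ and $\dot q_i\ge0$. Before that time, $\tau_i\dot q_i\ge-q_i$. Hence
$$q_i(t)\ge\underline q_i:=\min\{q_i(0),q_i^{\rm lo}\}\,e^{-t_i/\underline\tau}.$$
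By (3), $T_{\mathrm c,i}\ge\min\{T_{\mathrm c,i}(0),-P^+/\underline q_i\}$. Thus $e_i$ is bounded, and so is $|\dot q_i|\le\kappa_i|e_i|/\underline\tau$.

*Step 2: the consumer flows are bounded above.* For $0<T^\circ\le T^\star_{\min}$, put
$$z_k=(T^\circ-T_k)^+,\qquad H=\sum_{j\in\mathcal S}V_jz_j+\sum_{k\in\mathcal P}V_{\mathrm{sh},k}z_k,\qquad L=T^\circ\sum_j\lambda_j.$$
If all $T_{\mathrm p,k}\ge T^\circ$, then (2) and (4) give, almost everywhere,
$$\tfrac{d}{dt}(V_{\mathrm{sh},k}z_k)\le-Q_kz_k,\qquad V_j\dot z_j\le\sum_kq_{kj}z_k-Q_jz_j+\lambda_jT^\circ.$$
Summing and using (1), we obtain

$$\dot H\le L-\sum_iq_iz_{\nu(i)}.\tag{13}$$

Now fix $T^\circ<T^\star_{\min}$ with $\Delta:=T^\circ-\max_iT^\star_{\mathrm c,i}>0$. Then (13) holds after a uniform time $t_{\rm p}$. Up to that time, $q_i$ is bounded because $\dot q_i$ is.

Only the case $q_i^+=\infty$ needs an argument. Let
$$q_i^{\rm hi}=\max\{(P^++L+1)/\Delta,\;q_i^-+\kappa_i\Theta\},$$
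and suppose that $q_i\ge q_i^{\rm hi}$ on $[t_0,t_1]$, where $t_0\ge t_{\rm p}$. Since $e_i\ge-\Theta$, the saturation is inactive and $\tau_i\dot q_i=\kappa_ie_i$. By (3),
$$q_ie_i=q_i(T^\star_{\mathrm c,i}-T_{\nu(i)})+V_{\mathrm c,i}\dot T_{\mathrm c,i}+P_i\le-\Delta q_i+q_iz_{\nu(i)}+V_{\mathrm c,i}\dot T_{\mathrm c,i}+P^+.$$
Both $H$ and $T_{\mathrm c,i}$ are bounded. Therefore (13) yields, for $t\in[t_0,t_1]$,

$$G(t):=\int_{t_0}^tq_ie_i\le C-(t-t_0).\tag{14}$$

Since $\tau_i$ is non-decreasing, integration by parts gives
$$\frac{q_i(t)^2-q_i(t_0)^2}{2\kappa_i}=\frac{G(t)}{\tau_i(t)}+\int_{t_0}^t\frac{G\dot\tau_i}{\tau_i^2}\le\frac C{\underline\tau}.$$
Hence $q_i^2\le\max\{q_i(t_{\rm p}),q_i^{\rm hi}\}^2+C$ after $t_{\rm p}$. As $|\dot w_{kj}|\le1/\underline\tau$, both $x$ and $\dot x$ are bounded. So are all $Q_k$ and $\dot Q_k$.

*Step 3: a cell with flow is warm.* We claim that every tank and cell satisfies $T_k\ge\delta Q_k^n$ for some constants $\delta>0$ and $n\ge0$. For tanks this holds with $n=0$, by Proposition 1.

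Suppose that it holds for the predecessors of a cell $j$. The flows are bounded, so we may use the same $\delta$ and $n$ for all of them. With $M=|\mathcal P\cup\mathcal S|$, some predecessor has $w_{kj}\ge1/M$, and then $Q_k\ge Q_j/M$. Thus

$$T_j^{\rm in}\ge bQ_j^n.\tag{15}$$

By (4), $V_j\dot T_j\ge bQ_j^{n+1}-C_1T_j$ for a constant $C_1>0$. The function $\zeta=T_j-\delta'Q_j^{n+2}$ therefore satisfies
$$V_j\dot\zeta\ge-C_1\zeta+Q_j^{n+1}\big[b-\delta'\big(C_1Q_j+(n+2)V_j|\dot Q_j|\big)\big].$$
For small $\delta'>0$, the bracket and $\zeta(0)$ are non-negative. Then $\zeta\ge0$, which proves the claim by induction.

*Step 4: all flows are bounded away from zero.* Suppose that $Q_j$ is bounded away from zero. By (15), $T_j^{\rm in}\ge b$, so $s_{kj}\le w_{kj}\Theta/b$. If $j\in\mathcal M$, then (9) gives
$$w_{kj}\ge\min\{w_{kj}(0),\,s^\star_{kj}b/\Theta\}.$$
Thus every flow entering $j$ is bounded away from zero. Each tank and cell feeds a consumer or another cell. Step 1 and backward induction now bound all flows from below, and Step 3 does the same for the supply temperatures.

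The return and cold-layer temperatures are bounded in modulus by their initial values and the bound on $|T_{\mathrm c,i}|$. The $Y_a$ grow at most linearly. Hence the solution is global, and (I) is proved.

For (II), we repeat the steps on a tail of the solution. The starting time of the tail may depend on the solution, but the constants will not. By (I), the flows of each particular solution are bounded away from zero. Consequently (7) holds, and eventually we can take $\Theta=2T^\star_{\max}$.

- In Step 1, the inequality $q_i<q_i^{\rm lo}$ cannot hold on a half-line. Otherwise $T_{\mathrm c,i}\le0$ eventually, so $f_i\ge\min\{\kappa_iT^\star_{\mathrm c,i},q_i^+/2\}$ and $q_i$ would diverge. Restarting at a time when $q_i\ge q_i^{\rm lo}$ gives a uniform $\underline q_i$. Then (3) gives $\liminf T_{\mathrm c,i}\ge-P^+/\underline q_i$.
- In Step 2, the inequality $q_i>q_i^{\rm hi}$ cannot hold on a half-line, since (14) would give $q_i^2\to-\infty$. Restarting at a time when $q_i\le q_i^{\rm hi}$ gives a uniform upper bound.
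- In Step 3, choose $\delta'$ only to make the bracket non-negative. Then $\liminf\zeta\ge0$. As $Q_j$ is bounded away from zero along the solution, eventually $T_j\ge\delta'Q_j^{n+2}/2$.
- In Step 4, eventually $w_{kj}\ge s^\star_{kj}b/(2\Theta)$.

Finally, the upper limits of $|T_{\mathrm r,j}|$ and $|T_{\mathrm{sc},k}|$ are at most $\max_i\limsup|T_{\mathrm c,i}|$. ∎

### D. The closed-loop equilibrium

Let $\mathcal L$ be the linear space of vectors that satisfy (1). For $d\in\mathcal L$, let $Q_k(d)$ be the corresponding outflows. Let $\mathcal F\subset\mathcal L$ be the convex set of positive flows that respect the limits. On $\mathcal F$, define

$$\begin{aligned}
\Phi(q)={}&\sum_{(k,j)}q_{kj}\log\frac{q_{kj}}{s^\star_{kj}Q_j}+\sum_{k\in\mathcal P}Q_k\log T^\star_{\mathrm p,k}\\
&-\sum_{j\in\mathcal S}\int_1^{Q_j}\log\Big(1+\frac{\lambda_j}\sigma\Big)d\sigma-\sum_{i\in\mathcal C}\int_1^{q_i}\log\Big(T^\star_{\mathrm c,i}+\frac{P_i}\sigma\Big)d\sigma .
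\end{aligned}\tag{16}$$

This function involves no state temperatures. Nevertheless, its derivative splits into local errors at every admissible state.

**Proposition 3.** **(I)** The Hessian of $\Phi$ is positive definite on $\mathcal L$. **(II)** At every admissible state and for every $d\in\mathcal L$,

$$\nabla\Phi(q)\cdot d=\sum_{(k,j)}d_{kj}\ell_{kj}+\sum_{k\in\mathcal P\cup\mathcal S}Q_k(d)\,r_k+\sum_id_ig_i,\tag{17}$$

where, for $j\in\mathcal S$ and $k\in\mathcal P$ in the definitions of $r$,
$$\ell_{kj}=\log\frac{s_{kj}}{s^\star_{kj}},\qquad r_j=\log\frac{Q_jT_j^{\rm in}}{(Q_j+\lambda_j)T_j},\qquad r_k=\log\frac{T^\star_{\mathrm p,k}}{T_k},\qquad g_i=\log\frac{T_{\nu(i)}}{T^\star_{\mathrm c,i}+P_i/q_i}.$$

*Proof.* Since $\sum_kd_{kj}=Q_j(d)$,
$$\begin{aligned}
\nabla\Phi\cdot d={}&\sum_{(k,j)}d_{kj}\log\frac{w_{kj}}{s^\star_{kj}}+\sum_{k\in\mathcal P}Q_k(d)\log T^\star_{\mathrm p,k}\\
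&-\sum_jQ_j(d)\log\Big(1+\frac{\lambda_j}{Q_j}\Big)-\sum_id_i\log\Big(T^\star_{\mathrm c,i}+\frac{P_i}{q_i}\Big).
\end{aligned}$$
The second derivative in the direction $d$ is
$$\sum_{(k,j)}\frac{(d_{kj}-w_{kj}Q_j(d))^2}{q_{kj}}+\sum_j\frac{\lambda_jQ_j(d)^2}{Q_j(Q_j+\lambda_j)}+\sum_i\frac{P_id_i^2}{q_i(T^\star_{\mathrm c,i}q_i+P_i)}.$$
If it vanishes, then all $d_i=0$ and $d_{kj}=w_{kj}Q_j(d)$. Backward induction gives $d=0$, which proves (I).

For (II), substitute $\log(w_{kj}/s^\star_{kj})=\ell_{kj}+\log T_j^{\rm in}-\log T_k$ in the first derivative. By (1),
$$\sum_{(k,j)}d_{kj}\log\frac{T_j^{\rm in}}{T_k}=\sum_{j\in\mathcal S}Q_j(d)\log\frac{T_j^{\rm in}}{T_j}-\sum_{k\in\mathcal P}Q_k(d)\log T_k+\sum_id_i\log T_{\nu(i)}.$$
Collecting terms gives (17). ∎

The mean value theorem for the logarithm, together with (3) and (4), gives

$$g_i=m_i\big(V_{\mathrm c,i}\dot T_{\mathrm c,i}/q_i-e_i\big),\qquad r_j=m_jV_j\dot T_j.\tag{18}$$

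The factors $m_i,m_j$ are positive. They are bounded above and away from zero on compact sets of admissible states and positive demands.

An *equilibrium* is an admissible state at which $\dot X=0$. This notion does not depend on the $\tau_a$.

**Proposition 4.** Let the demands be constant.

**(I)** There is at most one equilibrium, and its flows minimize $\Phi$ on $\mathcal F$.

**(II)** At an equilibrium, a consumer that misses its set-point has its flow at a limit. Consumer $i$ meets its set-point if

$$q_i^-\le\frac{P_i}{T^\star_{\max}-T^\star_{\mathrm c,i}}\qquad\text{and}\qquad q_i^+\ge\frac{P_i+T^\star_{\min}\sum_j\lambda_j}{T^\star_{\min}-T^\star_{\mathrm c,i}}.\tag{19}$$

**(III)** Every steady state of the plant that meets all set-points with flows in $\mathcal F$ is the equilibrium for some choice of $s^\star$.

*Proof.* At an equilibrium, $T_k=T_{\mathrm p,k}=T^\star_{\mathrm p,k}$ and $V_{\mathrm{sh},k}=V_k^\star$. Moreover $\ell=0$, $r=0$ and $g_i=-m_ie_i$. Since $f_i=0$, (12) and (17) give
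$$\nabla\Phi(\bar q)\cdot(q'-\bar q)=-\sum_im_ie_i(q_i'-\bar q_i)\ge0\qquad\text{for all }q'\in\mathcal F.$$
So $\bar q$ is the unique minimizer of the strictly convex function $\Phi$. It determines the remaining temperatures through (5), which proves (I).

If $e_i<0$, then $f_i=0$ forces $\bar q_i=q_i^-$. As $\bar T_{\nu(i)}\le T^\star_{\max}$, (3) gives $P_i<q_i^-(T^\star_{\max}-T^\star_{\mathrm c,i})$. If $e_i>0$, then $\bar q_i=q_i^+$. Now (3) and (13), with $T^\circ=T^\star_{\min}$ and $\dot H=0$, give
$$P_i>\bar q_i(\bar T_{\nu(i)}-T^\star_{\mathrm c,i})\ge q_i^+(T^\star_{\min}-T^\star_{\mathrm c,i})-T^\star_{\min}\sum_j\lambda_j.$$
Both cases contradict (19), which proves (II).

For (III), take as $s^\star$ the heat shares of the given steady state. Then all $f_a$ vanish and (6) holds. ∎

For a lossless network with equal producer set-points, (19) is also necessary, by (3).

### E. A dissipation inequality

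Put $v=\dot y$ and $u_a=\dot x_a=f_a/\tau_a$.

**Proposition 5.** In the setting of Proposition 2(I), there is a positive definite quadratic form $W(v)$ such that every solution starting in $\mathcal X$ satisfies

$$\nabla\Phi\cdot\dot q+\dot W\le-b\sum_a\frac{R_a}{\tau_a}-\frac{|v|^2}2+C\Big(|u|^2+\sum_{j\prec a}\tau_j|u_j||u_a|+|\dot P|^2+e^{-2\alpha t}\Big).\tag{20}$$

The form and the constants depend on the $\tau_a$ only through $\underline\tau$.

*Proof.* On $\mathcal K$, the vector $v$ is bounded, $|\dot q|\le C|u|$, the $a_n(q)$ are bounded away from zero, and (7) holds. Differentiate (5). The terms containing $\dot T_k$ or $\dot V_n$ are $O(e^{-\alpha t})$, so Young's inequality gives
$$\frac d{dt}v_n^2\le-bv_n^2+C\Big(\sum_{m<n}v_m^2+|u|^2+|\dot P|^2+e^{-2\alpha t}\Big).$$
Choose weights, starting from the last index, such that $b\omega_m=1+C\sum_{n>m}\omega_n$. Then $W=\sum_n\omega_nv_n^2$ satisfies

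$$\dot W\le-|v|^2+C\big(|u|^2+|\dot P|^2+e^{-2\alpha t}\big).\tag{21}$$

Next, (7), (17) and (18) give, for every $d\in\mathcal L$,

$$\nabla\Phi\cdot d\le\sum_{j\in\mathcal M}\sum_kd_{kj}\ell_{kj}-\sum_im_ie_id_i+C|d|\big(|v|+e^{-\alpha t}\big).\tag{22}$$

Take $d=\dot q$. A consumer contributes $-m_ie_if_i/\tau_i\le-bR_i/\tau_i$. At a mixing junction,
$$\dot q_{kj}=Q_j\,\frac{s^\star_{kj}-s_{kj}}{\tau_j}+w_{kj}\dot Q_j.$$
The shares lie in $(0,1]$, so $(s_{kj}-s^\star_{kj})\ell_{kj}\ge(s_{kj}-s^\star_{kj})^2$. On $\mathcal K$ we also have $|\ell_{kj}|\le C|f_j|=C\tau_j|u_j|$ and $|\dot Q_j|\le C\sum_{a:\,j\prec a}|u_a|$. Hence
$$\sum_k\dot q_{kj}\ell_{kj}\le-b\frac{R_j}{\tau_j}+C\sum_{a:\,j\prec a}\tau_j|u_j||u_a|.$$
The last term of (22) is at most $|v|^2/2+C(|u|^2+e^{-2\alpha t})$. Adding (21) gives (20). ∎

### F. Overall system stability

The cross terms in (20) couple a junction only to controllers downstream of it. The ordering (11) is what allows them to be absorbed.

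**Theorem 1.** Let Assumption 1 hold and let the demands be constant. Consider (1)–(4) in closed loop with (6) and (8)–(10), with any positive gains and exponents satisfying (11). For every admissible initial state, the solution exists and is admissible for all $t\ge0$. In particular, all flows stay positive, the consumer flows respect their limits, and no tank layer empties. Moreover:

**(I)** The producer and hot-layer temperatures converge exponentially to $T^\star_{\mathrm p,k}$.

**(II)** Each consumer satisfying (19) has $T_{\mathrm c,i}\to T^\star_{\mathrm c,i}$. This includes every consumer with $q_i^-=0$ and $q_i^+=\infty$.

**(III)** There is exactly one equilibrium $\bar X$, and $X(t)\to\bar X$. Thus all network temperatures and flows converge. The $\tau_a$ converge to finite values.

**(IV)** The hot volumes converge exponentially to $V_k^\star$, and the cold volumes to $V_k^{\rm tot}-V_k^\star$.

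*Proof.* Existence, admissibility, (I) and (IV) follow from Propositions 1 and 2. In the rest of the proof, constants may depend on $\tau^0_a$, $\gamma_a$ and $p_a$.

The functions $\Phi$ and $W$ are bounded along the solution, and $R_a/\tau_a\ge\tau_a|u_a|^2$. Integrating (20) gives

$$\sum_a\int_0^t\tau_a|u_a|^2+\int_0^t|v|^2\le C\Big(1+\int_0^t|u|^2+\sum_{j\prec a}\int_0^t\tau_j|u_j||u_a|\Big).\tag{23}$$

By (10),
$$\int_0^t\tau_a|u_a|^2=\frac{\tau_a^0\big(Y_a(t)^{p_a+1}-1\big)}{\gamma_a(p_a+1)},\qquad\int_0^t|u_a|^2\le\frac{Y_a(t)}{\gamma_a}.$$
Since $\tau_j$ is non-decreasing, the Cauchy–Schwarz inequality gives
$$\int_0^t\tau_j|u_j||u_a|\le C\,Y_j(t)^{p_j+1/2}\,Y_a(t)^{1/2}.$$
Let $Z(t)=\max_aY_a(t)^{p_a+1}\ge1$. Then (23) implies $Z\le CZ^\vartheta$, where $\vartheta$ is the largest of the numbers
$$\frac1{p_a+1}\qquad\text{and}\qquad1-\frac1{2(p_j+1)}+\frac1{2(p_a+1)}\quad(j\prec a).$$
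By (11), $\vartheta<1$. Hence $Z$ is bounded, and the non-decreasing $\tau_a$ converge.

It follows from (10) and (23) that $u$, $f$ and $v$ are square integrable. Both $f$ and $v$ are Lipschitz functions of $X$ on $\mathcal K$, and $\dot X$ is bounded. They are therefore uniformly continuous in time, and they tend to zero by Barbalat's lemma. Together with (7), this shows that every limit point of $X(t)$ in the compact set $\mathcal K$ is an equilibrium. Proposition 4 now gives (III) and (II). ∎

By Proposition 4(III), decentralization loses nothing in steady state. If any inputs can hold all set-points with flows in $\mathcal F$, then suitable heat shares make that steady state globally attractive.

A demand that keeps varying may drive the $\tau_a$ in (10) to infinity, so for this case we use constant gains. Let $\bar X(P)$ be the equilibrium for the constant demand vector $P$.

**Theorem 2.** Let Assumption 1 hold and fix $[P^-,P^+]\subset(0,\infty)$. There is a $K\ge1$, independent of the initial state, with the following property. Use (6), (8) and (9) with constant $\tau_a$ such that

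$$\tau_a\ge K\ \text{ for all }a,\qquad\tau_a\ge K\tau_j\ \text{ whenever }j\prec a.\tag{24}$$

Then there are $C',\alpha'>0$ such that, for every admissible initial state and all $C^1$ demands with values in $[P^-,P^+]$, there is a time $t_0$ after which

$$|X(t)-\bar X(P(t))|^2\le C'e^{-\alpha'(t-t_0)}+C'\int_{t_0}^te^{-\alpha'(t-\sigma)}|\dot P(\sigma)|^2d\sigma.\tag{25}$$

For constant demands in this range, $\bar X$ is globally asymptotically stable within the admissible states, and convergence is exponential.

*Proof.* Take $\underline\tau=1$. Let $\mathcal X$ be a compact neighborhood of $\mathcal K_\infty$ within the admissible states, and let $\mathcal K$ be given by Proposition 2(I). Every solution is in $\mathcal X$ at some time $t_0$, which we shift to zero. The equilibria $\bar X(P)$ exist by Theorem 1. Being constant solutions, they lie in $\mathcal K_\infty$.

Under (24),
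$$|u|^2\le\frac1K\sum_a\tau_a|u_a|^2,\qquad\tau_j|u_j||u_a|\le\frac{\tau_j|u_j|^2+\tau_a|u_a|^2}{2\sqrt K}\quad(j\prec a).$$
For $K$ large enough, (20) therefore becomes

$$\nabla\Phi\cdot\dot q+\dot W\le-\frac b2\sum_a\frac{R_a}{\tau_a}-\frac{|v|^2}2+C\big(|\dot P|^2+e^{-2\alpha t}\big).\tag{26}$$

Let $d=q-\bar q(P)$ and $\Psi=\Phi(q;P)-\Phi(\bar q(P);P)$. The convex hull of the flows occurring in $\mathcal K$ is a compact subset of $\mathcal F$. On this hull, Proposition 3(I) bounds the Hessian below by some $\mu>0$, uniformly in $P$. Since $\bar q$ is the minimizer,
$$\tfrac\mu2|d|^2\le\Psi\le\nabla\Phi(q)\cdot d-\tfrac\mu2|d|^2.$$
In (22), use $|\ell_{kj}|\le C|f_j|$ and the inequality $-\kappa_ie_id_i\le R_i+|f_i||d_i|$, which is (12) with $q_i'=\bar q_i$. This gives
$$\nabla\Phi(q)\cdot d\le C\sum_iR_i+C|d|\big(|f|+|v|+e^{-\alpha t}\big).$$
By Young's inequality and $|f_a|^2\le R_a$,

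$$\Psi\le C\Big(\sum_aR_a+|v|^2+e^{-2\alpha t}\Big).\tag{27}$$

We next use Danskin's theorem [16]. If a function and its parameter gradient are continuous, and its minimizer over a fixed compact set is unique, then the minimum is $C^1$ in the parameter and its gradient is the parameter gradient at the minimizer. We apply this on the hull above. As $\partial_P\Phi$ is Lipschitz in $q$ there,
$$\dot\Psi\le\nabla\Phi\cdot\dot q+C|\dot P||d|\le\nabla\Phi\cdot\dot q+C|\dot P|\sqrt\Psi.$$
Combining this with (26) and (27), we find that $U=\Psi+W$ satisfies
$$\dot U\le-\alpha'U+C'\big(|\dot P|^2+e^{-2\alpha t}\big)$$
for some $\alpha'\in(0,2\alpha)$ and $C'$ that depend on the $\tau_a$. Since $U(0)$ is uniformly bounded, $|d|^2+|v|^2$ is bounded by a multiple of the right-hand side of (25).

Subtract from (5) its equilibrium version for the demand $P(t)$. Induction on $n$ gives $|y-\bar y|\le C(|d|+|v|+e^{-\alpha t})$. Also $|x-\bar x|\le C|d|$, and (7) covers the remaining states. This proves (25).

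For constant demands, (25) holds with $t_0=0$ on the neighborhood $\mathcal X$ of $\bar X$. This uniform convergence, together with continuous dependence on finite time intervals, gives Lyapunov stability. ∎

## IV. Example

We show that the controller of [1] cannot give conclusion (III) of Theorem 1, even without losses or limits. Two tanks, with set-points $60$ and $90$, feed the first junction of a line of four junctions and three pipes. These seven cells have unit volume. The last junction supplies one consumer, with set-point $55$ and demand $60$. The outflow of the colder tank is fixed at $5$, as [1] allows, and the other tank supplies the rest.

Start the producers, tanks and consumer at their set-points, and the demand estimate used in [1] at its true value. They remain there. The consumer law of [1] is then $q=60/(T_7-55)$, and
$$\dot T_1=5(60-T_1)+(q-5)(90-T_1),\qquad\dot T_n=q(T_{n-1}-T_n),\quad n=2,\dots,7.$$
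At an equilibrium all $T_n$ are equal, and the heat balance reads $5\cdot5+35(q-5)=60$. So the only equilibrium has $\bar q=6$ and $\bar T_n=65$. It satisfies every hypothesis of the theorem in [1].

The characteristic equation of its linearization is
$$(1+\xi/6)^7=-5/2.$$
Two roots have real part $6\big[(5/2)^{1/7}\cos(\pi/7)-1\big]>0.16$, and the other five have negative real part. The equilibrium is thus unstable, and its stable manifold has measure zero. For almost every nearby initial value of $(T_1,\dots,T_7)$, either a tank outflow becomes negative or the supply temperatures fail to converge.

With the scheme of Section III, no flow limits and $s^\star=(10/13,\,3/13)$, this same steady state attracts every admissible initial state, by Proposition 4(III) and Theorem 1.

## V. Concluding remarks

Regulating heat shares at the mixing junctions makes the equilibrium of a lossy, meshed, multi-producer network the minimizer of a strictly convex function. Local integrators reach it from every admissible state while respecting the consumer flow limits.

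Several restrictions remain. The producer powers are bounded along solutions, but they are not kept within prescribed limits. The flow directions are fixed, the tanks are lossless, and hydraulic dynamics are not modeled. Theorem 1 gives no rate for the network temperatures and does not assert Lyapunov stability. Theorem 2 gives both, but its threshold $K$ depends on the network and is not explicit. We do not know whether the ordering conditions in (11) and (24) are necessary.
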